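# One Confidence Level for Every Monotone Loss in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $k$-armed bandit with unit variance Gaussian noise in which playing an arm with suboptimality gap $\Delta$ costs $f(\Delta)$. This paper gives one strategy, which knows neither $f$ nor the horizon, and an explicit formula that bounds its expected cost up to a universal constant. The bound holds for every instance, every horizon and every nondecreasing $f$ with $f(0)=0$. The strategy also attains the Lai–Robbins constant for each suboptimal arm.

A lower bound matches the formula up to a constant on every instance. It applies to symmetric strategies that satisfy a finite-time consistency condition, at horizons exceeding a constant multiple of $k$. For doubling losses it also covers strategies whose consistency is assumed only for that loss.

For the number of suboptimal plays the formula contains the gap entropy, and ADA-UCB can exceed it by a polynomial factor. Finally, for a doubling cost on $[0,1]$, the bound is compatible with minimax optimal regret exactly when the cost is monotone up to a constant factor.

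**Keywords** Stochastic bandits, instance optimality, monotone losses, gap entropy.

## 1. Introduction

There are $k\ge2$ arms with unknown mean vector $\mu\in\mathbb R^k$. In round $t$ the player selects an arm $A_t$ and observes $\mu_{A_t}$ plus independent standard Gaussian noise. For the analysis the arms are ordered so that $\mu_1\ge\dots\ge\mu_k$. Thus $i$ is the *rank* of an arm and $\Delta_i=\mu_1-\mu_i$ is its gap. Let $T_i(n)$ count the plays of arm $i$ in the first $n$ rounds.

A *loss* is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The expected cost of a strategy is
$$\mathcal L_n^f(\mu)=\sum_{i=1}^k f(\Delta_i)\,\mathbb E[T_i(n)].$$
The choice $f(x)=x$ gives the regret $\mathcal R_n(\mu)$. The choice $f(x)=\mathbb 1\{x>0\}$ counts *mistakes*, such as patients given an inferior treatment. Losses that vanish below a tolerance give the lenient regret of Merlis and Mannor (2021). The question studied here is whether the player needs to know the loss.

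**Asymptotic optimality** In the limit the loss plays no role among consistent strategies. Lai and Robbins (1985) showed that sub-polynomial regret on every instance forces
$$\liminf_{n\to\infty}\frac{\mathbb E[T_i(n)]}{\log n}\ge\frac2{\Delta_i^2}$$
for each suboptimal arm. One strategy can meet all these bounds together.

**Finite-time optimality** For $m,x>0$ put
$$\lambda(m,x)=1+\frac1{x^2}\log\Big(e+\frac{nx^2}{m}\Big).$$
Lattimore (2018, Theorem 1) proved that for $n\ge k$ the regret of ADA-UCB is at most a constant times
$$\min_{\ell\in[k]}\Big(\frac n\ell\sum_{i\le\ell}\Delta_i+\sum_{i>\ell}\Delta_i\lambda(k_i,\Delta_i)\Big),\qquad k_i=\sum_{j=1}^k\min\Big\{1,\frac{\Delta_i}{\Delta_j}\Big\}.\tag{1}$$
The confidence level $n\Delta_i^2/k_i$ comes from weighing the cost of exploration against the cost of abandoning the best arm. The same heuristic for $f(x)=x^p$, $0<p\le 2$, replaces $k_i$ by $\sum_j\min\{1,(\Delta_i/\Delta_j)^{2-p}\}$, a family that appears in Lattimore (2016). This suggests that each loss needs its own confidence level.

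In fact one level serves all losses, and its denominator is the rank. Let $\lambda_i=\lambda(i,\Delta_i)$, with $\lambda_i=\infty$ when $\Delta_i=0$ and $0\cdot\infty=0$. Define
$$\mathcal B_n^f(\mu)=\min_{\ell\in[k]}\Big(\frac n\ell\sum_{i\le\ell}f(\Delta_i)+\sum_{i>\ell}f(\Delta_i)\lambda_i\Big).\tag{2}$$

**Contributions** The main result is an anytime strategy, SIEVE, whose cost is at most a universal constant times $\mathcal B_n^f(\mu)$ for all $n$, $\mu$ and losses $f$ (Theorem 1). It is also asymptotically optimal. Three further results describe the limits of this guarantee.

(a) For symmetric, finite-time consistent strategies and $n$ at least a constant multiple of $k$, the bound cannot be improved by more than a constant on any instance (Theorem 8).

(b) For mistakes and a unique optimal arm, Eq. (2) has a closed form involving the gap entropy (Corollary 10). No strategy attains the bound with $k_i$ in place of the rank. ADA-UCB can make $\Omega(n)$ mistakes where SIEVE makes $O(n^{2/3}\log n)$ (Proposition 12).

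(c) Monotonicity is necessary in the sense of Theorem 11. In particular, no strategy satisfies $\mathbb E[T_i(n)]\le C\lambda_i$ for every arm and instance with a universal $C$. What is achievable is the sum of these inequalities over all arms below any given rank.

Bounds for all tolerances at once are studied in the uniform-PAC framework (Dann et al., 2017), where they hold with high probability and up to logarithmic factors. The optimality results of Merlis and Mannor (2021) are asymptotic and concern a known tolerance. Here the bounds are in expectation, depend on the instance, and lose only constants.

**Notation** Write $[k]=\{1,\dots,k\}$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The worst-case regret $\mathcal R_n^{\rm WC}$ is the supremum of $\mathcal R_n(\mu)$ over instances with gaps in $[0,1]$.

The function $\lambda(m,x)$ decreases in both arguments. Two elementary estimates are used repeatedly:
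$$\sum_{j\le p}\lambda(j,x)\le2p\,\lambda(p,x),\qquad\sum_{j\ge0}2^je^{-c2^j}\le\frac2c\quad(c>0).\tag{3}$$
The first follows from $\sum_{j\le p}\log(p/j)\le p$, and the second by comparison with an integral.

## 2. The strategy

Regard each arm as owning a supply of *cells*, each containing an independent reward. Reading a cell for the first time means playing the arm. Reading it again takes no round. Every arm has:

- a sequence of *screening* cells;
- for each $j\ge0$, three *stored blocks* of $2^j$ cells, called the opening, reference and test blocks;
- a supply of *fresh* cells, which are never reused.

A *sweep* of a set of arms visits them in uniformly random order and reads the same number of cells from each. The *score* of an arm is the average of those cells.

SIEVE performs runs $r=1,2,\dots$. Run $r$ has budget $N=2^r$ and consists of a screen followed by levels $j=0,1,\dots$. It ends as soon as the levels have made $N$ reads, counting cells already read in earlier runs.

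**The screen** If $N<k^2$, set $S_0=[k]$. Otherwise let $\hat\mu_{i,s}$ be the average of the first $s$ screening cells of arm $i$, and put
$$\kappa_r=\log(2^rr^5),\qquad \omega_r=3\sqrt{\frac{2\kappa_r}{r^3}},\qquad V_i=\min_{s\le r^3}\Big(\hat\mu_{i,s}+\sqrt{\frac{2\kappa_r}s}\Big).$$
Set $S_0=\{i:V_i\ge\max_aV_a-\omega_r\}$.

This set is computed lazily. Read one cell of each arm, and let $v_i$ be the minimum defining $V_i$, restricted to the cells read so far in this run. While some arm with fewer than $r^3$ reads has $v_i\ge\max_av_a-\omega_r$, read the next cell of a randomly chosen such arm. At termination $\max_av_a=\max_aV_a$, and the arms satisfying the inequality form $S_0$.

**The levels** At level $j$ let $m=|S_j|$, $s=2^j$ and
$$\theta=\theta_j=\max\Big\{16,\Big\lceil\frac N{ms}\Big\rceil\Big\},\qquad w=\sqrt{\frac{\log\theta}s}.$$

1. Set $P_0=S_j$. For $a=0,1,\dots$, sweep $P_a$ with $8^as$ cells per arm and let $P_{a+1}$ contain the $\lceil|P_a|/\theta\rceil$ highest scorers. Use the opening blocks when $a=0$ and fresh cells otherwise. Stop when $P_{a+1}$ is a single arm, the *pivot*.
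2. Let $x$ be the average of the pivot's reference block.
3. Sweep the test blocks of $S_j$, obtaining scores $Y_i$. Set
$$S_{j+1}=\Big\{i\in S_j:Y_i\ge\min\{x-6w,\max_{a\in S_j}Y_a\}\Big\}.$$

**Relation to other algorithms** Step 1 is a variant of median elimination (Even-Dar et al., 2006). Eliminating against a pivot found this way is due to Karnin et al. (2013). Choosing an error allowance from the ratio of a level's cost to a total budget appears in the fixed-confidence algorithms of Chen et al. (2017), Aronow et al. (2026) and Yao et al. (2026). The screen is a conventional upper confidence bound test and is needed only for the asymptotic constant.

Fixed-confidence analysis counts all samples equally and allows a fixed probability of error. Here the plays of every set of worst arms must be controlled, including the plays made after an error. The additional ingredients are a supermartingale that does this and the reuse of blocks across runs.

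**Loss bound**

**Theorem 1** *For all $k\ge2$, $n\ge1$, $\mu\in\mathbb R^k$ and losses $f$, SIEVE satisfies*
$$\mathcal L_n^f(\mu)\lesssim\mathcal B_n^f(\mu).\tag{4}$$
*In addition:*

*(a) It is minimax optimal up to a constant: $\mathcal R_n^{\rm WC}\lesssim\sqrt{kn}$ for $n\ge k$.*

*(b) It is sub-UCB for every loss: $\mathcal L_n^f(\mu)\lesssim\sum_{i:\Delta_i>0}f(\Delta_i)(1+\Delta_i^{-2}\log n)$ for $n\ge2$.*

*(c) It is asymptotically optimal: $\mathbb E[T_i(n)]/\log n\to2/\Delta_i^2$ whenever $\Delta_i>0$.*

**Remark 2** The proof of Eq. (4) uses only that the reward laws are atomless, 1-subgaussian and stochastically ordered by their means. It therefore covers arbitrary rewards $X\in[0,1]$ after replacing $X$ by a Bernoulli$(X)$ variable plus independent $\mathcal N(0,3/4)$ noise.

**Intuition for bound and strategy** Call the arms below some rank bad. A level makes about $ms$ reads, of which some fraction goes to bad arms. Elimination by scores cannot increase this fraction in expectation. Even if the best arm is discarded, the expected fraction at most doubles.

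An error of probability $ms/N$ therefore causes about as many bad plays as the level itself, whichever rank defines "bad". When $s\approx\Delta_i^{-2}$, roughly $i$ or more arms survive. The confidence level $N/(ms)$ is then at most about $N\Delta_i^2/i$.

## 3. Asymptotic analysis

The $2^r$ cells read by the levels of run $r$ are distinct. Hence the first $n$ rounds occur within runs $1,\dots,R$, where
$$R=\max\{1,\lceil\log_2n\rceil\},\qquad 2^R\le2n.$$
It suffices to count the distinct cells read in these runs. Let $Z_i$ be the number of screening cells of arm $i$ among them.

For a run with a screen, let $E_r$ be the event that $V_1\ge\mu_1$ and $V_a\le\mu_a+\omega_r$ for all $a$. Gaussian tail bounds give
$$\mathbb P(E_r^c)\le r^3e^{-\kappa_r}+ke^{-4\kappa_r}\le\frac2{2^rr^2}.\tag{5}$$
On $E_r$ we have $1\in S_0$, and every $i\in S_0$ has $\Delta_i\le2\omega_r$. By Eq. (5), the levels of all runs in which $E_r$ fails make at most $\sum_r2/r^2\le4$ reads in expectation.

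**Lemma 3** *If $\Delta_i>0$ and $0<\varepsilon\le1/4$, then*
$$\mathbb E[Z_i]\le5+\frac2{\varepsilon^2\Delta_i^2}+\frac{2\kappa_R}{(1-2\varepsilon)^2\Delta_i^2}+\max\{r^3:r\le R,\ \omega_r>\varepsilon\Delta_i\},$$
*where an empty maximum is zero. Moreover, every arm satisfies $\mathbb E[Z_i]\lesssim\min\{n/k,\lambda_i\}$.*

**Proof** Each screen reads an initial segment of the same sequence, so $Z_i$ is the length of the longest segment. Runs in which $E_r$ fails contribute at most $\sum_r2r2^{-r}=4$ in expectation. Runs with $\omega_r>\varepsilon\Delta_i$ are covered by the last term.

In any other run, cell $s+1$ is read only if
$$\hat\mu_{i,s}+\sqrt{2\kappa_r/s}\ge\mu_1-\varepsilon\Delta_i.$$
This requires $s\le2\kappa_R/((1-2\varepsilon)\Delta_i)^2$ or $\hat\mu_{i,s}\ge\mu_i+\varepsilon\Delta_i$. The expected number of $s$ satisfying the latter is at most $\sum_{s\ge1}e^{-s\varepsilon^2\Delta_i^2/2}\le2/(\varepsilon\Delta_i)^2$. This proves the first claim.

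For the second, $Z_i=0$ unless $2^R\ge k^2$. In that case $Z_i\le R^3\lesssim2^{R/2}\le2n/k$. If $\Delta_i^2R^3\le1$, then also $Z_i\le\lambda_i$. Otherwise $n\Delta_i^2/i\ge2^{R/2-1}/R^3$, so $\log(e+n\Delta_i^2/i)\gtrsim R$. Taking $\varepsilon=1/4$ and using $r^3=18\kappa_r/\omega_r^2$ gives $\mathbb E[Z_i]\lesssim1+R/\Delta_i^2\lesssim\lambda_i$. ∎

**Proof of Theorem 1(c)** Since $\omega_r\to0$, only finitely many runs have no screen or have $2\omega_r\ge\Delta_i$. In the others, the levels read arm $i$ only if $E_r$ fails. Thus $\mathbb E[T_i(n)]\le\mathbb E[Z_i]+O(1)$ for fixed $\mu$.

For fixed $\varepsilon$ the last term in Lemma 3 is bounded, and $\kappa_R/\log n\to1$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the upper limit. The lower limit is the Lai–Robbins bound. ∎

## 4. Finite-time analysis

Say that $D$ is a *tail* of $U\subseteq[k]$ if $D\subseteq U$ and no arm of $D$ has a larger mean than an arm of $U\setminus D$. For such a pair define
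$$X(S)=\frac{|S\cap D|}{|S\cap U|},\qquad\text{with }0/0=0.$$
SIEVE selects arms by three rules. It keeps a fixed number of top scorers, or those within a fixed distance of the maximum, or those reaching the smaller of a fixed threshold and the maximum.

**Lemma 4** *Suppose the arms of $S$ have independent, atomless scores that are stochastically ordered by their means. Let $S'$ be selected by one of the three rules. Then, conditionally on the scores of arms outside $U$, the expectation of $X(S')$ is at most $X(S)$.*

**Proof** For $a\in S\cap U$, let $q_a$ be the conditional expectation of $\mathbb 1\{a\in S'\}/|S'\cap U|$. These numbers sum to at most one, so it suffices to show that $q_a\le q_b$ when $\mu_a\le\mu_b$.

Fix all other scores. Let $\phi(y,z)$ be the value of
$$\frac{\mathbb 1\{b\in S',\ a\notin S'\}}{|S'\cap U|}$$
when $b$ scores $y$ and $a$ scores $z$. Under each rule, lowering the score of a discarded arm changes nothing. Raising the score of a retained arm keeps that arm and admits no others. Hence $\phi$ is nondecreasing in $y$ and nonincreasing in $z$.

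Writing $Y_a,Y_b$ for the two scores, symmetry of the rules and stochastic ordering give
$$q_b-q_a=\mathbb E[\phi(Y_b,Y_a)]-\mathbb E[\phi(Y_a,Y_b)]\ge0.\qquad∎$$

Fix a run and, for the analysis, continue its levels beyond the budget. Let $\mathcal F_j$ be generated by its screen and its levels before $j$. This filtration does not condition on other runs, so the cells of level $j$ are independent of $\mathcal F_j$. Number the reads from the start of level $0$.

**Lemma 5** *The process $X(S_j)$ is a supermartingale with $\mathbb E[X(S_0)]\le|D|/|U|$. On the event that the levels before $j$ make fewer than $t$ reads,*
$$\mathbb P(\text{read }t\text{ is from an arm of }D\mid\mathcal F_j)\le X(S_j).$$

**Proof** The first statement is Lemma 4, applied to the screen and, conditionally on $x$, to Step 3.

The lengths of all sweeps at a given level are determined by the size of its input set. The level $J$ containing read $t$ is therefore a bounded stopping time, and $\mathcal F_J$ determines which sweep contains that read. Here Step 2 counts as a sweep of one arm.

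The set being swept is one of the sets $P_a$. The arm being read is uniform on that set, so it belongs to $D$ with probability at most $X(P_a)$. Repeated use of Lemma 4 gives $\mathbb E[X(P_a)\mid\mathcal F_J]\le X(S_J)$. Optional stopping completes the proof. ∎

Taking $U=[i]$ and $D=\{i\}$, and using the maximal inequality for nonnegative supermartingales, gives
$$\mathbb E[\text{reads of arm }i\text{ within the budget}]\le\frac Ni,\qquad
\mathbb P\Big(\exists j:\ i\in S_j,\ \frac N{|S_j|}\ge y\Big)\le\frac N{iy}.\tag{6}$$

Say that a level with $1\in S_j$ *fails* if $x\notin[\mu_1-19w,\mu_1+3w]$ or $Y_1<\mu_1-3w$. The next lemma is proved in Appendix A.

**Lemma 6** *If $1\in S_j$, then level $j$ fails with conditional probability at most $\theta_j^{-2}$. If it does not fail, then $1\in S_{j+1}$, and every $i\in S_{j+1}$ satisfies $\Delta_i\le50w$ or $Y_i\ge\mu_i+\Delta_i/2$.*

The core of the argument is the following bound.

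**Lemma 7** *If $D=\{p+1,\dots,k\}$ contains no optimal arm, then*
$$\sum_{i\in D}\mathbb E[T_i(n)]\lesssim\sum_{i\in D}\lambda_i.$$

**Proof** Assume $D$ is nonempty. Screening cells are covered by Lemma 3. The levels of runs with $1\notin S_0$ contribute at most $4$, which is admissible because $\lambda_i\ge1$.

Call a level *clean* if $1\in S_0$ and no earlier level of its run failed. It remains to count stored blocks at clean levels, fresh cells at clean levels, and all reads after the first failed level of a run.

For $i\in D$, let $\zeta_i$ be the sum of the lengths of those test blocks of arm $i$ whose average is at least $\mu_i+\Delta_i/2$. This variable does not depend on the run, and Eq. (3) gives $\mathbb E[\zeta_i]\le16/\Delta_i^2$. If level $j\ge1$ is clean and $i\in S_j$, then Lemma 6 gives
$$2^{j-1}\le\zeta_i\qquad\text{or}\qquad2^{j-1}\Delta_i^2\le2500\log\theta_{j-1}.\tag{7}$$

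*Stored blocks.* Let $M_i$ be the supremum of $2^r/|S_j|$ over all runs $r\le R$ and levels with $i\in S_j$, or zero if there are none. By Eq. (6), $\mathbb P(M_i\ge y)\le4n/(iy)$. Integrating this tail gives
$$\mathbb E[\log(16+M_i\Delta_i^2)]\le1+\log(16+4n\Delta_i^2/i).$$
If $i\in S_j$ and $2^{j-1}\ge\Delta_i^{-2}$, then $\theta_{j-1}\le16+M_i\Delta_i^2$. So in all cases Eq. (7) implies
$$2^{j-1}\le\zeta_i+2500\Delta_i^{-2}\log(16+M_i\Delta_i^2).$$
The stored blocks of an arm up to level $j$ contain fewer than $6\cdot2^j$ cells. Arm $i$ therefore contributes $O(\lambda_i)$ in expectation, over all runs together.

*Fresh cells and failures.* Call a level *live* if it is clean and its first sweep finishes within the budget. This event is $\mathcal F_j$-measurable, and only live levels can give rise to the remaining reads.

Consider a live level and put $b=|S_j\cap D|$. A sweep with $a\ge1$ occurs only if $|P_a|=\lceil m/\theta^a\rceil\ge2$, in which case $|P_a|\le2m/\theta^a$. The number of fresh reads is thus at most
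$$\sum_{a\ge1}2ms(8/\theta)^a\le32ms/\theta.$$
By Lemma 5 with $U=[k]$, at most $32bs/\theta$ of them belong to $D$ in conditional expectation.

Failure is determined by $x$ and $Y_1$. Condition on these and apply Lemma 4 with $U=[k]\setminus\{1\}$. When $b>0$, the expected fraction of $S_{j+1}$ lying in $D$ is at most $b/(m-1)\le2b/m$. When $b=0$ it is zero. By Lemmas 5 and 6, the expected number of reads of $D$ following a failure at this level is at most
$$N\theta^{-2}\cdot\frac{2b}m\le\frac{2bs}\theta.$$

The two contributions in run $r$ total at most $34\sum_{i\in D}\mathbb E[G_{i,r}]$, where
$$G_{i,r}=\sum_{j\ge0}\mathbb 1\{j\text{ is live},\ i\in S_j\}\,\frac{2^j}{\theta_j}.$$
Level $0$ can be live only if $2^r\ge k$, and its term is at most $k/2^r$. These terms sum to at most $2$ over all runs.

Let $G'_{i,r}$ be the sum over $j\ge1$. It is at most the number of reads of arm $i$ within the budget, so $\mathbb E[G'_{i,r}]\le2^r/i$. Also $\theta_{j-1}\le2\theta_j$ because $|S_j|\le|S_{j-1}|$. Equation (7) therefore yields
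$$G'_{i,r}\le4\zeta_i+\sum_{j\ge1}2^{j+1}\exp\Big(-\frac{2^{j-1}\Delta_i^2}{2500}\Big),$$
which has expectation $O(\Delta_i^{-2})$. Combining the two bounds,
$$\sum_{r\le R}\mathbb E[G_{i,r}]\lesssim1+\sum_{r\le R}\min\Big\{\frac{2^r}i,\frac1{\Delta_i^2}\Big\}\lesssim\lambda_i.\qquad∎$$

**Proof of Theorem 1** For $p<\ell$, apply Lemma 5 with $U=[\ell]$ and $D=\{p+1,\dots,\ell\}$. Summing over runs and adding the screening cells gives
$$\sum_{p<i\le\ell}\mathbb E[T_i(n)]\lesssim\frac{n(\ell-p)}\ell.\tag{8}$$
Fix a minimiser $\ell$ in Eq. (2). The vector $(f(\Delta_i))_i$ is a nonnegative combination of vectors $(\mathbb 1\{i>p\})_i$ with $\Delta_{p+1}>0$. For each of these, use Eq. (8) on the arms up to $\ell$ and Lemma 7 on the arms beyond $\max\{p,\ell\}$. This proves Eq. (4).

For (a), take the largest $\ell$ with $\Delta_\ell\le\sqrt{k/n}$. The first term of Eq. (2) is at most $\sqrt{kn}$. For $i>\ell$,
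$$\Delta_i\lambda_i\le\Delta_i+\frac{\log(e+n\Delta_i^2/k)+\log(k/i)}{\Delta_i}\lesssim\sqrt{\frac nk}\Big(1+\log\frac ki\Big),$$
and these terms sum to $O(\sqrt{kn})$.

For (b), take $\ell=1$ and use $\log(e+n\Delta_i^2/i)\le\log(e+n)+\Delta_i^2$. Part (c) was proved in §3. ∎

## 5. Lower bounds

An instance-wise lower bound needs a restriction on strategies. A strategy is *symmetric* if relabelling the arms relabels the law of its actions in the same way. A random initial relabelling makes any strategy symmetric and replaces its cost by the average over labellings.

Call a loss $f$ *$K$-doubling* if $0<f(2x)\le Kf(x)$ for all $x>0$. Regret, mistakes and all positive powers of the gap are doubling. Given $A\ge1$ and $\beta\in(0,1]$, call a strategy *$(A,\beta)$-consistent for $f$* at horizon $n$ if, on every instance with a unique optimal arm,
$$\frac{\mathbb E[n-T_1(n)]}n\le A\Big(\frac{\mathcal B_n^f(\mu)}{nf(\Delta_2)}\Big)^\beta.\tag{9}$$
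Any strategy with $\mathcal L_n^f\le A\mathcal B_n^f$ satisfies this with $\beta=1$. In particular, SIEVE is symmetric and consistent for every doubling loss. Smaller values of $\beta$ admit polynomially weaker guarantees.

**Theorem 8** *There is $c=c(A,\beta,K)>0$ with the following property. Let $f$ be $K$-doubling and $n\ge k/c$. Suppose a symmetric strategy is $(A,\beta)$-consistent for $f$ at horizon $n$. Then, for every $\mu\in\mathbb R^k$ and every loss $g$ with $g/f$ nondecreasing on $(0,\infty)$,*
$$\mathcal L_n^g(\mu)\ge c\,\mathcal B_n^g(\mu).$$

With $g=f$, such a strategy gains at most a constant over SIEVE on any instance, even if it knows $f$ and $n$. With $f$ the mistake loss, the conclusion holds for every loss $g$.

The proof uses the inequality
$$\tfrac12\sum_i(\mu_i-\nu_i)^2\,\mathbb E_\mu[T_i(n)]\ge\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_\nu(E)),$$
valid for events $E$ determined by the first $n$ rounds, where $\mathrm{kl}$ is the binary relative entropy (Garivier et al., 2019). Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, it follows that
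$$\mathbb P_\mu(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_\nu(E)\ge\tfrac14\exp\Big(-\sum_i(\mu_i-\nu_i)^2\,\mathbb E_\mu[T_i(n)]\Big).\tag{10}$$

Fix $\mu$, and abbreviate $T_i=T_i(n)$ and $g_i=g(\Delta_i)$. For $g_p>0$ and $d\ge\Delta_p$ define
$$\rho(p,d)=\frac1n\Big(p\lambda(p,d)+\frac1{g_p}\sum_{j>p}g_j\lambda_j\Big).$$
Put $A'=4AK$ and $\gamma=(8A')^{-1/\beta}$.

**Lemma 9** *Let $a\le p$, and obtain $\nu$ from $\mu$ by changing $\mu_a$ to $\mu_1+d$. Then $\mathbb P_\nu(T_a\le n/2)\le A'\rho(p,d)^\beta$. If $\rho(p,d)\le\gamma$, then also*
$$\mathbb P_\mu\Big(T_a>\frac1{64d^2}\Big)\ge\frac34,\qquad\mathbb E_\mu[T_a]\ge\frac{1+d^{-2}}{100}.$$

**Proof** Under $\nu$, arm $j\ne a$ has gap $\Delta_j+d$ and rank at least $j$. For $j\le p$ we have $f(\Delta_j+d)\le Kf(d)$. For $j>p$,
$$\frac{f(\Delta_j+d)}{f(d)}\le K\frac{f(\max\{\Delta_j,d\})}{f(d)}\le K\frac{f(\Delta_j)}{f(\Delta_p)}\le K\frac{g_j}{g_p}.$$
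Taking $\ell=1$ in Eq. (2) and using Eq. (3) gives $\mathcal B_n^f(\nu)\le2Knf(d)\rho(p,d)$. Equation (9) and Markov's inequality prove the first claim.

Now suppose $\rho(p,d)\le\gamma$, and let $s=\lfloor1/(64d^2)\rfloor$. Since $d^{-2}\le n\rho(p,d)\le n$, we have $s\le n/2$ and so $\mathbb P_\nu(T_a\le s)\le1/8$.

This event depends on arm $a$ only through its first $s$ rewards. Their laws under $\mu$ and $\nu$ have relative entropy at most $2sd^2\le1/32$. Pinsker's inequality gives $\mathbb P_\mu(T_a\le s)\le1/4$. Both remaining claims follow because $T_a$ is an integer. ∎

**Proof of Theorem 8** Put $\rho_i=\rho(i,\Delta_i)$, with $\rho_i=\infty$ when $g_i=0$. Define
$$\ell=\max\{i:\rho_i>\gamma\},\qquad W=\sum_{i>\ell}g_i\lambda_i.$$
We bound the cost from below by a multiple of each of the two terms of Eq. (2) at this $\ell$.

Let $\eta\le1/400$ be sufficiently small in terms of $A,\beta,K$. Call an arm $i>\ell$ *cheap* if $\mathbb E_\mu[T_i]\le\eta\lambda_i$. Steps 1–4 show that cheap arms carry at most half of $W$.

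*Step 1: Properties of cheap arms.* Write $t_i=\log(e+n\Delta_i^2/i)$. For a cheap arm, Lemma 9 gives
$$\frac{1+\Delta_i^2}{100}\le\Delta_i^2\,\mathbb E_\mu[T_i]\le\eta(\Delta_i^2+t_i).$$
Hence $1+\Delta_i^2\le200\eta t_i\le t_i$. Group the cheap arms into classes by $\tau=\lfloor t_i\rfloor$. Every class has $\tau\ge\tau_0:=\lfloor1/(200\eta)\rfloor\ge2$, and its arms satisfy
$$\Delta_i^2\lambda_i\le4\tau,\qquad\Delta_i^2\,\mathbb E_\mu[T_i]\le4\eta\tau,\qquad\frac{i\lambda_i}n=\frac{\Delta_i^2+t_i}{e^{t_i}-e}\le8\tau e^{-\tau}.\tag{11}$$
By Lemma 9 and Markov's inequality, the event
$$F_i=\Big\{\frac1{64\Delta_i^2}<T_i\le4\,\mathbb E_\mu[T_i]\Big\}$$
has $\mathbb P_\mu$-probability at least $1/2$. On this event $T_i\le\tau/\Delta_i^2$. Also $T_i\le n/2$, because $\lambda_i\le n\rho_i\le n$.

*Step 2: Cheap arms have small loss.* Raise the mean of a cheap arm $i$ to $\mu_1+\Delta_i$. Equation (10) and Lemma 9 give
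$$\tfrac14e^{-16\eta\tau}\le A'\rho_i^\beta.$$
For small $\eta$ this implies $\rho_i\ge e^{-\tau/8}$ for all $\tau\ge\tau_0$. On the other hand, Eq. (11) gives $\rho_i\le8\tau e^{-\tau}+W/(ng_i)$. Therefore, again for small $\eta$,
$$g_i\le2e^{\tau/8}W/n.\tag{12}$$

*Step 3: Each class occupies few scales.* This step uses the two-arm change of measure of Aronow et al. (2026) and Yao et al. (2026), which builds on Chen et al. (2017).

Divide the values of $\Delta_i^2$ into dyadic bands. Choose one arm of class $\tau$ from each band that the class occupies. Call the chosen set $I$, and let $b\in I$ have the largest gap.

Obtain $\nu^b$ from $\mu$ by raising $\mu_b$ to $\mu_1$. For $i\in I\setminus\{b\}$, obtain $\nu^i$ from $\mu$ by giving arm $i$ mean $\mu_1$ and arm $b$ mean $\mu_i$. Then $\nu^i$ is $\nu^b$ with coordinates $i$ and $b$ exchanged.

By Eq. (11), the sum in Eq. (10) is at most $8\eta\tau$ for each $\nu^i$. Applying Eq. (10) to $F_i$ and then using symmetry gives
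$$\mathbb P_{\nu^b}\Big(\frac1{64\Delta_i^2}<T_b\le\frac\tau{\Delta_i^2}\Big)\ge\tfrac14e^{-8\eta\tau}\qquad\text{for all }i\in I.$$
Any value of $T_b$ lies in at most $2+\log_2(64\tau)$ of these intervals. For small $\eta$ it follows that
$$|I|\le4e^{8\eta\tau}\big(2+\log_2(64\tau)\big)\le e^{\tau/8}.$$

*Step 4: Summation.* Fix a class and a band, and let $i$ be the largest index belonging to both. There are at most $i$ such arms, and each satisfies $g_j\le g_i$ and $\lambda_j\le8\tau/\Delta_i^2\le8\lambda_i$. By Eqs. (11) and (12), their contribution to $W$ is at most
$$8i\lambda_ig_i\le128\tau e^{-7\tau/8}W.$$
All cheap arms together thus contribute at most $W\sum_{\tau\ge\tau_0}128\tau e^{-3\tau/4}$, which is at most $W/2$ for small $\eta$. Consequently
$$\mathcal L_n^g(\mu)\ge\eta W/2.\tag{13}$$

*Step 5: The first $\ell$ arms.* If $g_\ell=0$, the first term of Eq. (2) vanishes. If $W\ge\gamma ng_\ell/2$, that term is at most $ng_\ell\le2W/\gamma$, and Eq. (13) suffices.

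Otherwise $\rho_\ell>\gamma$ forces $\ell\lambda_\ell>\gamma n/2$. We may assume $n\ge4k/\gamma$. Since $\lambda(\ell,d)\to1$ as $d\to\infty$, there is $d>\Delta_\ell$ with $\ell\lambda(\ell,d)=\gamma n/2$. Then $\rho(\ell,d)\le\gamma$.

The number $y=nd^2/\ell$ satisfies $\log(e+y)/y\ge\gamma/4$, so $y\le y_0$ for some $y_0$ depending only on $\gamma$. Lemma 9 now gives $\mathbb E_\mu[T_a]\ge n/(100y_0\ell)$ for every $a\le\ell$. Together with Eq. (13), this proves the theorem. ∎

For regret, nothing is lost by using the rank. Since $k_i\ge i$, Eq. (1) is at most Eq. (2), so symmetrised ADA-UCB is consistent for regret. Theorem 8 then shows that the two expressions agree up to constants when $n\ge k/c$. For $k\le n<k/c$, both are of order $\sum_i\Delta_i$. Theorem 1 therefore includes the guarantee in Eq. (1).

**The number of mistakes** For an instance with a unique optimal arm, define
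$$G_z=\{i:2^{-z-1}<\Delta_i\le2^{-z}\},\qquad H_z=\sum_{i\in G_z}\Delta_i^{-2},\qquad H=\sum_{z\in\mathbb Z}H_z.$$
The gap entropy of Chen and Li (2016) is $\mathrm{Ent}=\sum_z(H_z/H)\log(H/H_z)$, with empty groups omitted.

**Corollary 10** *For the mistake loss and any instance with a unique optimal arm,*
$$\mathcal B_n^f(\mu)\asymp\min\Big\{n,\ k+H\log\Big(e+\frac nH\Big)+H\,\mathrm{Ent}\Big\}.\tag{14}$$
*There is no constant $A$ such that, for all $n$ and $k$, some strategy makes at most $A(k+H\log(e+n/H))$ expected mistakes on all such instances.*

**Proof** Equation (14) is proved in Appendix B. A strategy with the stated guarantee would, after symmetrisation, be consistent for mistakes.

Take one optimal arm and $4^{J-z}$ arms of gap $2^{-z}$ for each $z=1,\dots,J$, as in Yao et al. (2026). Then $H=J4^J$, $k\le4^J$ and $\mathrm{Ent}=\log J$. At $n=\lceil H\log J\rceil$, Theorem 8 requires $\Omega(H\log J)$ mistakes. The supposed guarantee gives $O(H\log\log J)$, a contradiction for large $J$. ∎

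This also shows that the rank cannot be replaced by $k_i$ in Theorem 1. Indeed $k_i/\Delta_i^2\ge\sum_{j\ge i}\Delta_j^{-2}$, so
$$\sum_{i\ge2}\lambda(k_i,\Delta_i)\le k+\int_0^H\log(e+n/h)\,dh\lesssim k+H\log(e+n/H).$$

**Monotonicity is necessary** The definitions of $\mathcal L_n^f$ and $\mathcal B_n^f$ also make sense for costs that are not monotone.

**Theorem 11** *Let $f:[0,1]\to[0,\infty)$ satisfy $f(0)=0$, and let $A\ge1$. Suppose that for all $n\ge k\ge2$ some strategy has $\mathcal R_n^{\rm WC}\le A\sqrt{kn}$ and satisfies $\mathcal L_n^f\le A\mathcal B_n^f$ on all instances with gaps in $[0,1]$. Then*
$$f(x)\le8Ae^{64A^2}f(y)\qquad\text{whenever }0<2x\le y\le1.$$
*Moreover, there is no constant $A$ for which $\mathbb E[T_i(n)]\le A\lambda_i$ is achievable simultaneously for all arms and instances, for every $n\ge k\ge2$.*

**Proof** Put $M=64A^2$ and $n=\lceil Mk/y^2\rceil$. Let $\mu_1=0$ and let all other means equal $x-y$. The gaps are at least $y/2$, so the regret bound gives $\mathbb E_\mu[n-T_1]\le n/4$. Hence $\mathbb P_\mu(T_1\ge n/2)\ge1/2$, and some arm $a\ne1$ has $\mathbb E_\mu[T_a]\le M/y^2$.

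Raise $\mu_a$ to $x$ and call the new instance $\nu$. Equation (10) gives
$$\mathbb E_\nu[T_1]\ge ne^{-M}/8.\tag{15}$$
Under $\nu$, arm $1$ has gap $x$ and rank $2$, and the other suboptimal arms have gap $y$. By Eq. (3), $\sum_{j\le k}\lambda(j,y)\le2k\lambda(k,y)\le n$. Therefore
$$f(x)\,ne^{-M}/8\le Af(x)\lambda(2,x)+Af(y)n.$$
Divide by $n$ and let $k\to\infty$. Since $\lambda(2,x)=O(\log k)$, the first claim follows.

An arm-wise bound would give $\mathcal R_n^{\rm WC}\lesssim A\sqrt{kn}$ by the calculation for Theorem 1(a). Equation (15), with $M$ adjusted, would then contradict the bound for the arm of rank $2$. ∎

If $f$ also satisfies $f(x)\le Kf(x/2)$ on $(0,1]$, the conclusion gives $f(x)\le Cf(y)$ for all $x\le y\le1$. Then $f$ is within a constant factor of the monotone function $\sup_{u\le x}f(u)$. Theorem 1 supplies the converse.

**The failure of ADA-UCB** A strategy that is optimal for regret can be far from optimal for another loss. The following is proved in Appendix C.

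**Proposition 12** *For every integer $q\ge2$, there is an instance with $k=q^2$ arms on which, at horizon $n=q^3$, ADA-UCB makes $\Omega(n)$ expected mistakes and SIEVE makes $O(n^{2/3}\log n)$.*

## 6. Discussion

**Identification** Recommending a uniformly random past action has error probability equal to the expected fraction of mistakes. With a unique optimal arm, Corollary 10 shows that SIEVE reaches any fixed error probability after $O(k+H(1+\mathrm{Ent}))$ rounds. This does not provide a stopping rule. It does show that the entropy term of fixed-confidence identification and the regret bound of ADA-UCB arise from the same formula.

**Constants** The finite-time constants are large, and no empirical claim is made. A natural practical candidate is the upper confidence bound strategy with confidence level $n/(T_i\,|\{j:T_j\ge T_i\}|)$. Whether it satisfies Eq. (4) is open, since Lemma 5 relies on nested elimination.

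**Other noise models** Remark 2 extends the finite-time upper bound to bounded rewards. A version for exponential families, with relative entropies in place of squared gaps, would need a different pivot procedure. Lemma 4 requires no Gaussian structure.

## Appendix A. Proof of Lemma 6

Consider sweep $a$ of Step 1 and put $y_a=8w2^{-a}$. A score deviates from its mean by more than $y_a/2$ in a given direction with probability at most
$$\exp(-8^asy_a^2/8)=\theta^{-8\cdot2^a}.$$
Suppose the best mean in $P_{a+1}$ is more than $y_a$ below the best mean in $P_a$. Then either a fixed best arm of $P_a$ was underestimated by more than $y_a/2$, or all retained arms were overestimated by more than $y_a/2$. At least $|P_a|/\theta$ arms are retained, so Markov's inequality bounds the total probability by $(1+\theta)\theta^{-8\cdot2^a}$.

Since $\sum_ay_a=16w$, the pivot has mean at least $\mu_1-16w$ except with probability $4\theta^{-7}$. The probability that $x$ differs from the pivot's mean by more than $3w$, or that $Y_1<\mu_1-3w$, is at most $3\theta^{-9/2}$. As $\theta\ge16$, the failure probability is at most $\theta^{-2}$.

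Without failure, $Y_1\ge\mu_1-3w\ge x-6w$. Arm $1$ is therefore retained, and the threshold in Step 3 equals $x-6w\ge\mu_1-25w$. Every retained arm has $Y_i-\mu_i\ge\Delta_i-25w$, which is at least $\Delta_i/2$ when $\Delta_i>50w$. ∎

## Appendix B. Proof of Eq. (14)

Let $\Lambda=\sum_{i\ge2}\Delta_i^{-2}\log(e+n\Delta_i^2/i)$, so that $\Lambda\ge H$. In Eq. (2), the choice $\ell=1$ gives $k-1+\Lambda$. Every $\ell\ge2$ gives at least $n/2$, and $\ell=k$ gives at most $n$. Thus
$$\mathcal B_n^f(\mu)\asymp\min\{n,k+\Lambda\}.$$
If $n<H$, both sides of Eq. (14) are of order $n$. If $n\ge H$, then
$$Q:=\sum_zH_z\log(e+n/H_z)\asymp H\log(e+n/H)+H\,\mathrm{Ent},$$
so it suffices to prove $\Lambda\asymp Q$.

The $a$-th arm of $G_z$ has rank $i\ge a$, and hence
$$\frac{n\Delta_i^2}i\le\frac{4n}{H_z}\cdot\frac{|G_z|}a.$$
Using $\sum_{a\le|G_z|}\log(|G_z|/a)\le|G_z|$ gives $\Lambda\lesssim Q$.

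Conversely, put $h_z=8\sum_{y\ge z}4^{z-y}H_y$. Then $h_z\ge H_z$ and $\sum_zh_z\le11H$. An arm $i\in G_z$ satisfies
$$i\le2\sum_{y\ge z}|G_y|\le2\sum_{y\ge z}4^{-y}H_y,$$
so $i/\Delta_i^2\le h_z$. Therefore
$$\log(e+n/H_z)\le\log(e+n\Delta_i^2/i)+h_z/H_z.$$
Multiplying by $\Delta_i^{-2}$ and summing gives $Q\le\Lambda+11H\le12\Lambda$. ∎

## Appendix C. Proof of Proposition 12

In this appendix $\hat\mu_{i,s}$ is the average of the first $s$ rewards of arm $i$. After playing each arm once, ADA-UCB maximises
$$\hat\mu_{i,T_i}+\sqrt{\frac2{T_i}\,\overline{\log}\Big(\frac n{\sum_j\min\{T_i,\sqrt{T_iT_j}\}}\Big)},\qquad\overline{\log}(x)=\log\big((x+e)\sqrt{\log(x+e)}\big).$$
Take $\Delta=1/q$ and $\mu=(0,-\Delta,-M,\dots,-M)$, with $M$ sufficiently large in terms of $q$. Put $h(s)=2s+(k-2)\min\{s,\sqrt s\}$. Lemma 12(a) of Lattimore (2018), specialised to this $h$, states that for $\varepsilon>0$,
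$$\mathbb P\Big(\exists s:\ \hat\mu_{2,s}+\sqrt{\tfrac2s\,\overline{\log}(n/h(s))}\le\mu_2-\varepsilon\Big)\le\frac{4h(\varepsilon^{-2})}n.$$

Consider three independent events.

1. The displayed event does not occur for $\varepsilon=24\Delta$. This has probability at least $1/2$. The index of arm $2$ then exceeds $-25\Delta$ for as long as arms $3,\dots,k$ have each been played only once.
2. After their first plays, arms $3,\dots,k$ all have indices below $-25\Delta$. This has probability at least $1/2$ for large $M$. Their indices do not change until they are played again.
3. We have $\hat\mu_{1,k}\le-28\Delta$. Since $\Delta=k^{-1/2}$, this has a fixed positive probability.

Whenever $T_1=k$, the denominator inside the logarithm for arm $1$ is at least $k\sqrt k=n$. Its bonus is then at most $2\Delta$, so on the third event its index is at most $-26\Delta$.

On the intersection of the three events, arms $3,\dots,k$ are never replayed and $T_1(n)\le k\le n/2$. ADA-UCB therefore makes $\Omega(n)$ expected mistakes.

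For large $M$, the same instance has $\sum_{i\ge2}\lambda_i\lesssim k\log k$. Theorem 1 bounds the expected mistakes of SIEVE by $O(n^{2/3}\log n)$. ∎
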